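\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,cite}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\def\R{\mathbb R}
\def\cC{\mathcal C}\def\cN{\mathcal N}\def\cK{\mathcal K}
\def\cE{\mathcal E}\def\cW{\mathcal W}
\def\xt{\tilde x}\def\eps{\varepsilon}
\def\tr{\operatorname{tr}}\def\dist{\operatorname{dist}}
\def\diam{\operatorname{diam}}\def\ri{\operatorname{relint}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\medskip\noindent\textbf{\underline{\emph{#1}}}\par\nopagebreak\smallskip}
\newcommand{\substep}[1]{\smallskip\noindent\underline{\emph{#1}}\par\nopagebreak\smallskip}

\begin{document}
\title{A problem dependent law for SOCP algorithms\\ with general norms and worst-case noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\bf Abstract}\medskip

A structured vector can be estimated from noisy Gaussian measurements by minimizing a norm subject to an $\ell_2$ bound on the residual. For Gaussian noise and the $\ell_1$ norm, \cite{StoDep} determined how the error depends on the unknown vector. For arbitrary bounded noise, the setting of \cite{CRT}, the available guarantee is the descent cone bound, which grows like $\eps^{-1}$ at relative distance $\eps$ from the phase transition. We determine the true worst-case error up to constant factors. The result covers every norm or gauge, every unknown vector that meets one nondegeneracy condition, and every noise level below a constant fraction of the signal. The answer is given by a scalar fixed point equation. The same equation gives, with absolute constants, the diameter of the solution set of a Gaussian feasibility problem over any convex cone. We then prove that the noise amplification is $O(\eps^{-2/3}\log^{1/6}(2/\eps))$ whatever the norm. The exponent $2/3$ is best possible: it is attained by the general and the signed $\ell_1$ programs, for which we find the error explicitly when the nonzero entries have equal magnitudes.

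\medskip\noindent{\bf Index Terms: Noisy linear systems; SOCP; adversarial noise; convex cones; compressed sensing}.

\section{Introduction}

Under-determined linear systems can often be solved when the solution is known to be sparse or otherwise structured. In the noisy version of the problem one observes
\[
y=A\xt+v,\qquad |v|\le r,
\]
where $\xt\in\R^n$ is unknown, $A$ is an $m\times n$ matrix of i.i.d.\ standard normals, and $|\cdot|$ is the Euclidean norm. A standard estimate of $\xt$ is a solution $\hat x$ of
\begin{equation}\label{socp}
\min_x\ f(x)\qquad\mbox{subject to}\qquad |y-Ax|\le r .
\end{equation}
For $f=\|\cdot\|_1$ this is the second order cone program (SOCP) of \cite{CRT}. Setting $f=+\infty$ outside the nonnegative orthant gives the signed SOCP of \cite{StoDep}. We keep the name SOCP for any \emph{gauge} $f$, meaning a convex, positively homogeneous function with values in $[0,\infty]$ and compact sublevel sets.

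The noiseless case is well understood. Recovery has a phase transition, found for $\ell_1$ in \cite{Don,DT,Sto09} and in general in \cite{CRPW,ALMT}. It occurs when $m$ passes the statistical dimension $D_0$ of the descent cone of $f$ at $\xt$. We assume $m>D_0$ and put $\eps_0=1-D_0/m$.

Gaussian noise that is independent of $A$ is also well understood. For optimally tuned $\ell_1$ programs and large nonzero entries, the error near the transition is about $\eps_0^{-1/2}|v|/\sqrt m$ \cite{DMM,StoGen}. In \cite{StoDep} Stojnic computed the \emph{problem dependent} error, as a function of the magnitude of the entries.

The stability theorem of \cite{CRT}, which these works set out to make precise, allows \emph{every} noise vector of norm at most $r$. For a given $\xt$ it concerns
\begin{equation}\label{defE}
\cE(r)=\sup\{|\hat x-\xt|:\ |v|\le r,\ \hat x\mbox{ solves (\ref{socp})}\}.
\end{equation}
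Much less is known about this quantity. The best bound that we know to hold up to the transition is
\begin{equation}\label{old}
\cE(r)\le C\eps_0^{-1}\,r/\sqrt m,
\end{equation}
from \cite{CRPW}; see also \cite[Corollary 3.5]{Tropp}. For a closely related program, \cite[Section 5.2]{OTH} gives a lower bound of order $r/\sqrt m$, which matches only far from the transition. The proof of (\ref{old}) uses nothing about $\hat x$ except that it is feasible and that $f(\hat x)\le f(\xt)$.

In this paper we find the order of $\cE(r)$. Let $\Pi$ be the projection onto a closed convex cone, and let $h,h_q$ be standard normal vectors with correlation $q$. Define $\eps$ and $\delta$ by
\begin{equation}\label{fix}
E|\Pi h|^2=(1-\eps)m,\qquad E\ip{\Pi h}{\Pi h_q}=qm,\qquad \delta=\sqrt{1-q}.
\end{equation}
It is known that the sign of $\eps$ decides whether some unit vector $u$ has $A^Tu$ in the polar cone. Theorem \ref{thm:diam} shows that the set of such \emph{dual certificates} has diameter of order $\delta$, for every cone. Theorem \ref{thm:main} then gives
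\[
\cE(r)\asymp\frac{\delta}{\eps}\,\frac{r}{\sqrt m},
\]
where (\ref{fix}) is evaluated on an explicit cone determined by $f$, $\xt$ and $r$. The constants depend only on a lower bound for one angle parameter. Theorem \ref{thm:univ} shows that under the same condition
\[
c\,\eps^{-1/2}\le\delta/\eps\le C\eps^{-2/3}\log^{1/6}(2/\eps).
\]
So the exponent in (\ref{old}) is too large for all these programs. Theorem \ref{thm:l1} shows that the two programs of \cite{StoDep} attain $2/3$, and are in this sense the least stable of all.

Several ingredients have precedents. The equation for $q$ has the form of the overlap equations in \cite{Gardner,BM}. Diameters of random central sections of symmetric bodies were studied in \cite{GM}; our sections are instead close to being empty. We condition $A$ on the solution of an auxiliary problem, in the spirit of the Kac--Rice arguments in \cite{Huang,AMS}, and apply a comparison inequality to the remaining randomness, as was done after message passing in \cite{Cel}. The proof of Theorem \ref{thm:univ} joins the semigroup approach to isoperimetry \cite{Ledoux} to the classical fact that a smooth projection-valued Hessian is constant. A cubic law like the one behind the exponent $2/3$ was observed for near-optimal random matchings in \cite{AP}.

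Section \ref{sec:gen} treats a general gauge. Section \ref{sec:l1} specializes to sparse and signed vectors. Section \ref{sec:disc} discusses the results.

\section{SOCP's worst-case noise performance -- general $f$}\label{sec:gen}

We first study an arbitrary cone and then return to (\ref{socp}). The letters $c,C$ denote positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. In Sections \ref{sec:basic} and \ref{sec:diam} the constants are absolute.

\subsection{Basic properties of the framework}\label{sec:basic}

Let $\cC\ne\{0\}$ be a closed convex cone in $\R^n$, $\cN$ its polar, and $\Pi$ the projection onto $\cC$. Recall that $h-\Pi h$ lies in $\cN$ and is orthogonal to $\Pi h$, and that
\begin{equation}\label{dist}
\dist(s,\cN)=|\Pi s|=\max\{\ip sw:\ w\in\cC,\ |w|\le1\}.
\end{equation}
The map $\Pi$ is $1$-Lipschitz and is the gradient of the convex function $|\Pi h|^2/2$. Its Jacobian $J$ is therefore symmetric, with $0\preceq J\preceq I$ almost everywhere.

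Let $h,h'$ be independent standard normal vectors in $\R^n$, and let $h_q=qh+\sqrt{1-q^2}\,h'$. For $q,x\in[0,1]$ set
\[
D=E|\Pi h|^2,\qquad \Gamma(q)=E\ip{\Pi h}{\Pi h_q},\qquad B(x)=\Gamma(1-x)-(1-x)D .
\]
The Hermite expansion of $\Pi$ gives $\Gamma(q)=\sum_l a_lq^l$ with $a_l\ge0$. Also $\Gamma'(1)=E\tr J^2\le E\tr J=E\ip h{\Pi h}=D$. Hence $B(0)=0$, and $B'$ is nonnegative, nondecreasing and concave. It follows that
\begin{equation}\label{Bprop}
\frac{B(x)}x\mbox{ is nondecreasing},\quad \frac{B(x)}{x^2}\mbox{ is nonincreasing},\quad B(x)\le xD,\quad B(1)=|E\Pi h|^2 .
\end{equation}
Assume $\eps=1-D/m>0$. For $\eps'>0$ let $\delta(\eps')$ be the unique root in $(0,1]$ of
\begin{equation}\label{defdelta}
B(\delta^2)=(1-\delta^2)\eps' m .
\end{equation}
The number $\delta=\delta(\eps)$ is the one in (\ref{fix}). From (\ref{Bprop}) we get, for $L\ge1$,
\begin{equation}\label{dprop}
\delta^2\ge\eps,\qquad \tfrac12\min\{1,L^{1/4}\delta\}\le\delta(L\eps)\le L^{1/2}\delta .
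\end{equation}

We say that an event has \emph{overwhelming probability} if it fails with probability at most $Ce^{-c\eps^2m}$. All our probability bounds are void when $\eps^2m$ is bounded, so we assume that it exceeds a large constant. We will use the following comparison theorem.

\begin{theorem}[Gordon's inequality \cite{Gor88}]\label{thm:gordon}
Let a matrix $G$ and vectors $g,g'$ of matching sizes have i.i.d.\ standard normal entries. Let $S_1,S_2$ be compact sets and $\psi$ a continuous function on $S_1$. Then
\[
\Pr\Big(\min_{a\in S_1}\max_{b\in S_2}\ \ip a{Gb}+\psi(a)<0\Big)\le
2\Pr\Big(\min_{a\in S_1}\max_{b\in S_2}\ |a|\ip{g'}b+|b|\ip ga+\psi(a)\le0\Big).
\]
\end{theorem}
\begin{proof}
This form is \cite[Theorem II.1(i)]{TOH}.
\end{proof}

We record two consequences. First, with overwhelming probability,
\begin{equation}\label{G1}
\tfrac14\eps\sqrt m\,|w|\le|Aw|\le3\sqrt m\,|w|\qquad\mbox{for all }w\in\cC .
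\end{equation}
The lower bound follows from Theorem \ref{thm:gordon}, since $|g|-|\Pi h|$ concentrates near $\sqrt m-\sqrt D\ge\eps\sqrt m/2$. The upper bound follows from Gaussian concentration and $E\max_{w\in\cC,|w|=1}|Aw|\le\sqrt m+\sqrt D$ \cite{Gor85}.

Second, fix $0\le\kappa\le\sqrt m$ and a unit vector $e\in\R^m$. Put $\eps'=\eps+\kappa/\sqrt m$ and $\mu=\sqrt{\eps'}/2$. With overwhelming probability there is a vector $u$ such that
\begin{equation}\label{G2}
|u|\le2,\qquad\ip eu=\mu,\qquad\dist(A^Tu,\cN)\le\kappa .
\end{equation}
To see this, let $a=A^Te$ and let $A_0$ consist of the other $m-1$ rows of $A$ in an orthonormal basis containing $e$. By (\ref{dist}) and the minimax theorem, it is enough that $|A_0w|-\mu\ip aw\ge-\kappa$ for all unit $w\in\cC$. Given $a$, Theorem \ref{thm:gordon} compares the minimum of the left side with $|g|-|\Pi(\mu a-h)|$. This concentrates near $\sqrt m-\sqrt{(1+\mu^2)D}\ge\frac38\eps\sqrt m-\frac18\kappa$.

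\subsection{Size of the set of dual certificates}\label{sec:diam}

Keep $\kappa,\eps',\mu$ as above and assume $\eps<1/2$. We will find the diameter of
\[
U(\kappa)=\{u\in\R^m:\ |u|=1,\ \dist(A^Tu,\cN)\le\kappa\}.
\]
Until the statement of Theorem \ref{thm:diam} we assume that $\cC$ is polyhedral.

\step{1) A change of frame}

For a face $F$ of $\cC$ let $V_F$ be its span and $F^*=\cN\cap V_F^\perp$ its conjugate face. Up to a null set, the sets $\ri F+\ri F^*$ partition $\R^n$, and on each of them $\Pi$ is the orthogonal projection onto $V_F$ (see \cite{MT}). Let $j(h)$ be the dimension of the face that corresponds to $h$. Call a dimension $j$ \emph{typical} if $|j-D|\le\eps m/2$; then $1\le j\le m-2$. Given $j(h)=j$, the variable $|\Pi h|^2$ is $\chi^2_j$. Therefore
\[
\Pr(j(h)\mbox{ is not typical})\le2\Pr\big(\big||\Pi h|^2-D\big|\ge\eps m/4\big)\le Ce^{-c\eps^2m}.
\]

When $j=j(h)$ is typical, put $p=\Pi h$, $\hat p=p/|p|$, $z=h-p$ and $P=I-\hat p\hat p^T$. Given $h$, let $\xi\ge0$ with $\xi^2\sim\chi^2_{m-j+1}$, and let $G$ be an independent $(m-1)\times n$ standard normal matrix. Define an $m\times n$ matrix $A_*$ by
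\begin{equation}\label{planted}
A_*^Tu=u_1z+u_2\xi\hat p+PG^Tu',\qquad u'=(u_2,\dots,u_m).
\end{equation}
We claim that there are an event $\Omega$ of overwhelming probability and a random orthogonal matrix $R$ such that, for every measurable set $\mathcal B$ of matrices,
\begin{equation}\label{transfer}
\Pr(\Omega,\ RA\in\mathcal B)\le m\,\Pr(j(h)\mbox{ is typical},\ A_*\in\mathcal B)^{1/2}.
\end{equation}

Let $g_0\in\R^m$ be an auxiliary standard normal vector. Fix a face $F$ of typical dimension $j$. Let $w_F$ minimize $|g_0-Aw|$ over $V_F$, let $\hat w=w_F/|w_F|$ and $b_F=g_0-Aw_F$, and set
\[
\Omega_F=\{w_F\in\ri F,\ A^Tb_F\in\ri F^*\}.
\]
On $\Omega_F$ the vector $Aw_F$ is the projection of $g_0$ onto $A\cC$, so $b_F$ is determined by $(A,g_0)$. Distinct faces of $\cN$ have disjoint relative interiors. Hence the events $\Omega_F$ are disjoint.

Let the first two rows of $R_F$ be $b_F/|b_F|$ and $Aw_F/|Aw_F|$. Obtain the other rows by applying Gram--Schmidt to independent uniform unit vectors, the first of which we call $e$. Let $\Omega$ be the union of the $\Omega_F$ over faces of typical dimension, and let $R=R_F$ on $\Omega_F$.

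We compute the law of $(\hat w,R_FA)$ without conditioning on $\Omega_F$. The pair $(\hat w,R_F)$ does not involve the restriction of $A$ to $V_F^\perp$. So the restriction of $R_FA$ to $V_F^\perp$ is standard normal and independent of the rest. On $V_F=\R\hat w\oplus(V_F\cap\hat w^\perp)$ the matrix $R_FA$ has the form
\[
\begin{pmatrix}0&0\\ \xi&g_1^T\\0&G_1\end{pmatrix},\qquad G_1\in\R^{(m-2)\times(j-1)} .
\]
Let $Q$ be the Gram matrix of $A$ on $V_F$, and let $Q_1=G_1^TG_1$. Then $\xi^2=\hat w^TQ\hat w$, and $Q_1$ is the corresponding Schur complement. If $\hat w$ were a fixed vector, then $\xi^2\sim\chi^2_m$, $g_1$ would be standard normal, $Q_1$ would be Wishart with $m-1$ degrees of freedom, and the three would be independent \cite[Section 3.2]{Muir}. In fact $w_F\sim N(0,Q^{-1})$ given $Q$. The conditional density of $\hat w$ with respect to the uniform law is thus
\[
(\det Q)^{1/2}(\hat w^TQ\hat w)^{-j/2}=\xi^{1-j}(\det Q_1)^{1/2}.
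\]
Multiplying by this factor shows that $\hat w$ is uniform. Given $\hat w$, the three variables are still independent and $g_1$ is still standard normal, but now $\xi^2\sim\chi^2_{m-j+1}$ and $Q_1$ has $m$ degrees of freedom. The conditional law of $G_1$ is invariant under left rotations. It is therefore the standard normal law weighted by $\Lambda=\det Q_1/E\det Q_1$, where $E$ refers to the unweighted law. Under that law $\det Q_1$ is a product of independent $\chi^2_i$, $m-j\le i\le m-2$, so
\[
E\Lambda^2=\prod_{i=m-j}^{m-2}\frac{i+2}i\le m^2 .
\]

Finally, $\Omega_F$ says that $\hat w\in\ri F$ and that the first row of $R_FA$ lies in $\ri F^*$. These two vectors have the joint law of the direction of the $V_F$-component of $h$ and the $V_F^\perp$-component of $h$. Summing over $F$ gives $\Pr(\Omega)=\Pr(j(h)\mbox{ is typical})$ and
\[
\Pr(\Omega,\ RA\in\mathcal B)=E[\Lambda;\ j(h)\mbox{ is typical},\ A_*\in\mathcal B].
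\]
The Cauchy--Schwarz inequality gives (\ref{transfer}).

\step{2) An inequality satisfied by all certificates}

Fix $0<x\le1/2$. Write $q=1-x$, $\sigma=\sqrt{1-q^2}\asymp\sqrt x$ and $B=B(x)$. We test $A_*^Tu$ against the set
\[
\cW=\{w\in\cC:\ |w|\le2\sqrt m,\ \ |\ip zw+B|\le\eps m,\ \ |Pw|^2\le\sigma^2D-2qB+\eps m\},
\]
which depends only on $h$. Let $p'=\Pi h_q$. With overwhelming probability,
\begin{equation}\label{pprime}
p'\in\cW,\qquad\ip{h'}{Pp'}\ge\sigma D-\eps m .
\end{equation}
Indeed, $|p|$, $|p'|$ and $|p-p'|$ are $2$-Lipschitz functions of $(h,h')$ with second moments at most $4m$. So $|p|^2$, $|p'|^2$ and $\ip p{p'}$ are within $\eps m/10$ of $D$, $D$ and $qD+B$. The vector $h''=qh'-\sigma h$ is independent of $h_q$, and $h'$ is independent of $\hat p$. So $|\ip{h''}{p'}|\le\eps m/10$ and $|\ip{h'}{\hat p}|\le\eps\sqrt m/10$. Now (\ref{pprime}) follows from $|Pp'|\le|p'-qp|$ and the identities
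\[
\ip z{p'}=q|p'|^2-\sigma\ip{h''}{p'}-\ip p{p'},\qquad \ip{h'}{p'}=\sigma|p'|^2+q\ip{h''}{p'} .
\]

For a unit vector $\omega=(\omega_2,\dots,\omega_m)$ put $\nu^2=\omega_2^2+\omega_3^2$. With overwhelming probability a standard normal $g\in\R^{m-1}$ satisfies $|\ip g\omega|\le\sqrt{m(1-\nu^2)}+2\eps\sqrt m$ for all such $\omega$. Together with (\ref{pprime}) this gives
\begin{align*}
\ip{h'}{Pp'}+|Pp'|\ip g\omega
&\ge\sigma D-5\eps m-\frac{|Pp'|^2}{2\sigma}-\frac{\sigma m(1-\nu^2)}2\\
&>\frac{qB-7\eps m}\sigma+\frac{\sigma m\nu^2}2 .
\end{align*}
Apply Theorem \ref{thm:gordon} given $h$, with $S_1$ the unit sphere and $S_2=P\cW$. It shows that with overwhelming probability $\cW$ is nonempty and the last expression is a lower bound for $\max_{w\in\cW}\ip\omega{GPw}$, for all $\omega$ at once.

Also $\xi\le2\sqrt{\eps m}$ with overwhelming probability. Let $u$ be a unit vector with $\dist(A_*^Tu,\cN)\le\kappa$, and let $\rho=|u'|$. For every $w\in\cW$,
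\[
\ip{A_*^Tu}w\le2\kappa\sqrt m,\qquad u_1\ip zw\ge-u_1B-\eps m,\qquad |u_2\xi\ip{\hat p}w|\le4\sqrt\eps\,m|u_2| .
\]
Taking $\omega=u'/\rho$ and using (\ref{planted}), we obtain
\begin{equation}\label{key}
\frac\rho\sigma(qB-7\eps m)+\frac{\sigma m}{2\rho}(u_2^2+u_3^2)\le u_1B+4\sqrt\eps\,m|u_2|+2\eps'm ,
\end{equation}
where the left side is read as $0$ if $\rho=0$.

By (\ref{transfer}), the same statement holds for $RA$ except with probability $Cme^{-c\eps^2m}$. We use the rows of $R$ as coordinate axes in the next two parts. Then (\ref{key}) holds on $U(\kappa)$, and the first coordinate vector $e_1$ lies in $U(0)$. Write $\delta'=\delta(\eps')$.

\step{3) Upper bound on the diameter}

Take $x=400\delta'^2$. We may assume $x\le1/2$, since otherwise $\diam U(\kappa)\le2\le C\delta'$. By (\ref{Bprop}) and (\ref{defdelta}), $B\ge200\eps'm$. Hence $qB-7\eps m\ge B/4$, and
\[
\frac{\rho B}{8\sigma}+\frac{\sigma mu_2^2}{2\rho}\ge\frac{\sqrt{Bm}}2|u_2|\ge4\sqrt\eps\,m|u_2| .
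\]
So (\ref{key}) gives $\rho/(8\sigma)\le u_1+1/2$. Thus $u_1\ge-1/2$ and $\rho\le12\sigma$. Since $|u-e_1|^2=2\rho^2/(1+u_1)$, every $u\in U(\kappa)$ is within $C\delta'$ of $e_1$.

\step{4) Lower bound on the diameter}

The vector $e$ from part 1) is independent of $(A,g_0)$ and lies in the span of the first three axes. With overwhelming probability its component along the first two has norm at most $\mu/4$. The vector supplied by (\ref{G2}) then has $|u_3|\ge\mu/2$. If its norm exceeds one, normalize it. Otherwise add a nonnegative multiple of $e_1$ to make its norm one. Neither operation increases $\dist(A^Tu,\cN)$, and we obtain $u\in U(\kappa)$ with $u_3^2\ge\eps'/64$.

Now take $x=\min\{\delta'^2,1/2\}$, so that $B\le\eps'm$. If $\rho\le\sigma$, then (\ref{key}) gives
\[
\frac{\sigma u_3^2}{2\rho}\le10\eps'+4\sqrt\eps\,|u_2|-\frac{u_2^2}2\le18\eps' .
\]
In all cases, therefore, $|u-e_1|\ge\rho\ge c\sigma\ge c\delta'$. We summarize.

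\begin{theorem}[Diameter of the certificate set]\label{thm:diam}
Let $\cC$ be any closed convex cone with $0<\eps=1-D/m<1/2$. Fix $0\le\kappa\le\sqrt m$ and a unit vector $b\in\R^n$. With probability at least $1-Cme^{-c\eps^2m}$,
\[
c\,\delta(\eps+\kappa/\sqrt m)\le\diam U(\kappa)\le C\,\delta(\eps+\kappa/\sqrt m),
\]
and some $u\in U(0)$ satisfies $\ip u{Ab}\ge E\ip{h-\Pi h}b-\eps\sqrt m$. The constants are absolute.
\end{theorem}
\begin{proof}
For a polyhedral cone, parts 3) and 4) give the diameter bounds. The last claim holds with $u=e_1$, even with $\eps/2$ in place of $\eps$. This follows from (\ref{transfer}), because the first row of $A_*$ is $z$ and $\ip zb$ is a $1$-Lipschitz function of $h$.

For a general cone, take increasing polyhedral subcones of $\cC$ with dense union. Their certificate sets contain $U(\kappa)$, which gives the upper bound. Increasing polyhedral subcones of $\cN$ with dense union have certificate sets contained in $U(\kappa)$, which gives the other two claims. In both cases the projections converge pointwise and are dominated by $|h|$. So $D$, $\Gamma$, $E\Pi h$ and the root of (\ref{defdelta}) converge, and one sufficiently close approximation of each kind is enough.
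\end{proof}

\noindent\textbf{Remark:} For an orthant, $D=n/2$ and $B'(x)=\frac n{2\pi}\arccos(1-x)$. So the unit solutions of $n$ homogeneous Gaussian inequalities in $m$ unknowns, $n/2<m<n$, form a set of diameter $\asymp(1-\frac n{2m})^{1/3}$, with the probability stated above.

\subsection{Problem dependent properties of the framework}\label{sec:dep}

Let $f$ be a gauge with $0<f(\xt)<\infty$, and let $\cK=\{x:f(x)\le f(\xt)\}$. Put $f^\circ(s)=\max_{x\in\cK}\ip sx\ge0$. For $0\le\eta\le1$ define the mutually polar cones
\begin{equation}\label{cones}
\cC_\eta=\overline{\operatorname{cone}}\,\big(\cK-(1+\eta)\xt\big),\qquad
\cN_\eta=\{s:\ f^\circ(s)\le(1+\eta)\ip s\xt\}.
\end{equation}
The cone $\cC_0$ is the descent cone, which for $\ell_1$ depends only on the signs of $\xt$. For $\eta>0$ the cone also depends on the magnitudes. Let $\Pi_\eta,\eps_\eta,\delta_\eta$ be the quantities of Section \ref{sec:basic} for $\cC_\eta$. Since $\cN_0\subset\cN_\eta$, we have $\eps_\eta\ge\eps_0$. The angle parameter mentioned in the introduction is
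\begin{equation}\label{gamma}
\gamma_\eta=\frac{E\ip{h-\Pi_\eta h}\xt}{\sqrt m\,|\xt|}.
\end{equation}
Near the transition it is approximately the cosine of the angle between $A\xt$ and a certificate. We assume $\gamma_\eta\ge\gamma>0$, and constants may now depend on $\gamma$. Note that $B(1)\ge\gamma^2m$ by (\ref{Bprop}).

Rescale so that $\sqrt m\,|\xt|=1$ and $f(\xt)=1$, and write $\eps=\eps_\eta$, $\delta=\delta_\eta$. Suppose that
\begin{equation}\label{match}
r\le c_1,\qquad c_1\eta/2\le r\delta\le c_1\eta .
\end{equation}
We will show that $\cE(r)\asymp\eta/(\eps\sqrt m)$. Three constants are chosen in this order: a small $c_1$, a large $L$, and a small $\delta_*$. We work on the event that (\ref{G1}) holds for $\cC_0$ and for $\cC_\eta$, that $1/2\le|A\xt|\le2$, and that some unit vector $u_0$ has $A^Tu_0\in\cN_0$. The last property follows from (\ref{G2}) with $\kappa=0$. For $|v|\le r$ and a solution $\hat x$, put $w=\hat x-\xt$ and $\lambda=f(\hat x)$. As $\xt$ is feasible, $\lambda\le1$ and $|Aw|\le2r$.

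\step{1) Far from the transition, $\delta>\delta_*$}

Here $r\asymp\eta$. Also $\eps m\ge B(\delta^2)\ge\delta^4\gamma^2m$, so $\eps\asymp1$. Applying (\ref{G1}) to $w-\eta\xt\in\cC_\eta$ gives $|w|\le C\eta/\sqrt m$. For the lower bound take $v=0$. The origin is infeasible, so the constraint is active at $\hat x$ and $|Aw|=r$. Since $w\in\cC_0$, (\ref{G1}) gives $|w|\ge r/(3\sqrt m)$.

\step{2) Near the transition, $\delta\le\delta_*$}

Now $\eps\le\delta_*^2$. Apply Theorem \ref{thm:diam} to $\cC_\eta$ with $b=\xt/|\xt|$, for $\kappa=\eps\sqrt m/4$ and for $\kappa=L\eps\sqrt m$. By (\ref{dprop}), for small $\delta_*$,
\begin{equation}\label{diams}
\diam U(\eps\sqrt m/4)\le C\delta,\qquad cL^{1/4}\delta\le\diam U(L\eps\sqrt m)\le CL^{1/2}\delta .
\end{equation}
Some point of $U(0)$ has $\ip u{A\xt}\ge\gamma-\eps$. So for small $\delta_*$ every $u\in U(L\eps\sqrt m)$ has $\gamma/2\le\ip u{A\xt}\le2$. Write $\bar u=u/\ip u{A\xt}$. On $U(L\eps\sqrt m)$ the map $u\mapsto\bar u$ is $C$-Lipschitz, and $1/2\le|\bar u|\le C$. In this part $c$ and $C$ do not depend on $c_1$, $L$ or $\delta_*$.

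\substep{a) Location of the optimal dual vector}

On the hyperplane $\ip u{A\xt}=1$ consider the convex function $\phi(u)=f^\circ(A^Tu)-1$. It is nonnegative and vanishes at $\bar u_0$. By (\ref{cones}), the set $\{\phi\le\eta\}$ is the image of $U(0)$ under $u\mapsto\bar u$, so its diameter is at most $d=C\delta$. We also have
\begin{equation}\label{lamlow}
\lambda\ge\ip{A^T\bar u_0}{\hat x}=1+\ip{\bar u_0}{Aw}\ge1-Cr .
\end{equation}
Choose $c_1\le1/4$ so small that (\ref{match}) implies $1-Cr\ge1/2$ and $4rd<\eta$.

The open ball of radius $r$ about $y$ does not meet $\lambda A\cK$, since otherwise a feasible point with smaller objective could be found by shrinking. Both $\lambda A\cK$ and the closed ball contain $A\hat x$. Separation gives a unit vector $u$ with
\begin{equation}\label{kkt}
\lambda f^\circ(A^Tu)=\ip u{A\hat x}=\ip u{A\xt}+\ip uv-r .
\end{equation}
This implies $\ip u{A\xt}\ge0$. Equality would force $f^\circ(A^Tu)=0$, hence $u\in U(0)$, where $\ip u{A\xt}\ge\gamma/2$. So $\bar u$ is defined. By (\ref{kkt}) and (\ref{lamlow}),
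\[
\lambda\phi(\bar u)=1+\ip{\bar u}{Aw}-\lambda\le\ip{\bar u-\bar u_0}{Aw}\le2r|\bar u-\bar u_0| .
\]
If $\phi(\bar u)>\eta$, convexity gives $|\bar u-\bar u_0|\le d\phi(\bar u)/\eta$. Then $\lambda\le2rd/\eta<1/2$, a contradiction. Hence $|\bar u-\bar u_0|\le d$. By (\ref{kkt}), $\lambda\le1+\ip{\bar u}{Aw}=1+\ip{\bar u}v-r|\bar u|$. Replacing $\bar u$ by $\bar u_0$ changes either expression by at most $2rd$, so
\begin{equation}\label{lamup}
\lambda-1\le\ip{\bar u_0}{Aw}+\eta,\qquad \lambda-1\le\ip{\bar u_0}v-r|\bar u_0|+\eta .
\end{equation}

\substep{b) Weak duality for approximate certificates}

Let $u_*$ be a unit vector such that $s=A^Tu_*+\zeta\in\cN_\eta$ for some $\zeta$ with $|\zeta|\le L\eps\sqrt m$. Put $a=\ip{u_*}{A\xt}\in[\gamma/2,2]$. From $\ip s{\hat x}\le\lambda(1+\eta)\ip s\xt$ we get
\[
\ip sw\le(\lambda(1+\eta)-1)\ip s\xt .
\]
Here $|\ip s\xt-a|\le L\eps$ and $|\lambda(1+\eta)-1|\le\eta+Cr$. Moreover $\eps(\eta+r)\le2\delta\eta$ by (\ref{dprop}) and (\ref{match}). Dividing by $a$ gives, for small $\delta_*$,
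\begin{equation}\label{weak}
\ip{\bar u_*}{Aw}+\ip\zeta w/a\le\lambda-1+2\eta .
\end{equation}

\substep{c) Upper bound on the error}

Suppose $w\ne0$ and take $\zeta=\frac14\eps\sqrt m\,w/|w|$. By (\ref{G1}), $\ip\zeta{w'}\le|Aw'|$ for all $w'\in\cC_\eta$. By (\ref{dist}) and the minimax theorem, some $u_*$ with $|u_*|\le1$ has $A^Tu_*+\zeta\in\cN_\eta$. Adding a nonnegative multiple of $u_0$, we may assume $|u_*|=1$. Then (\ref{weak}), (\ref{lamup}) and (\ref{diams}) give
\[
\tfrac18\eps\sqrt m\,|w|\le\ip{\bar u_0-\bar u_*}{Aw}+3\eta\le C\delta r+3\eta\le C\eta .
\]

\substep{d) Lower bound on the error}

By (\ref{diams}) there is $u_*\in U(L\eps\sqrt m)$ with $|u_*-u_0|\ge cL^{1/4}\delta$. Choose the noise
\[
v=r(\bar u_*-\bar u_0)/|\bar u_*-\bar u_0| .
\]
Feasibility of $\hat x$ gives $\ip{\bar u_*}{Aw}\ge\ip{\bar u_*}v-r|\bar u_*|$. With (\ref{weak}) and (\ref{lamup}) this yields
\[
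\frac{2L\eps\sqrt m}\gamma|w|\ge r\big(|\bar u_*-\bar u_0|-|\bar u_*|+|\bar u_0|\big)-3\eta .
\]
The bracket is at least $c|u_*-u_0|$, because $|\bar u_*-\bar u_0|\le C|u_*-u_0|$ and
\[
|\bar u_*-\bar u_0|^2-(|\bar u_*|-|\bar u_0|)^2=|\bar u_*|\,|\bar u_0|\,|u_*-u_0|^2 .
\]
By (\ref{match}), the lower bound is therefore at least $(c\,c_1L^{1/4}-3)\eta$. We fix $L$ so that this is at least $\eta$, and then fix $\delta_*$. We have proved the following.

\begin{theorem}[Problem dependent worst-case error]\label{thm:main}
For every $\gamma>0$ there are positive constants $c_1,c,C$, depending only on $\gamma$, with the following property. Let $f$ be a gauge on $\R^n$, let $0<f(\xt)<\infty$, and assume $\eps_0=1-D_0/m>0$. Let
\[
0<\theta=\frac r{\sqrt m\,|\xt|}\le c_1 .
\]
Then some $\eta\in(0,1]$ satisfies $c_1\eta/2\le\theta\delta_\eta\le c_1\eta$. For any such $\eta$ with $\gamma_\eta\ge\gamma$,
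\[
c\,\frac{\delta_\eta}{\eps_\eta}\,\frac r{\sqrt m}\le\cE(r)\le C\,\frac{\delta_\eta}{\eps_\eta}\,\frac r{\sqrt m}
\]
with probability at least $1-Cme^{-c\eps_0^2m}$. Here $\eps_\eta,\delta_\eta$ solve (\ref{fix}) for the cone $\cC_\eta$ in (\ref{cones}), and $\gamma_\eta$ is given by (\ref{gamma}).
\end{theorem}
\begin{proof}
For $\eta>0$ the compact set $\cK-(1+\eta)\xt$ avoids the origin and moves continuously. So $\Pi_\eta$ and $\delta_\eta$ are continuous in $\eta$. The ratio $\theta\delta_\eta/\eta$ is at most $c_1$ at $\eta=1$. It tends to infinity as $\eta\to0$, because $\delta_\eta\ge\sqrt{\eps_0}$. This gives the existence of $\eta$. After rescaling, the hypotheses are (\ref{match}), and parts 1) and 2) give $\cE(r)\asymp\eta/(\eps\sqrt m)\asymp r\delta/(\eps\sqrt m)$.
\end{proof}

\noindent\textbf{Remark 1:} The dimension $n$ does not enter the constants. The probability tends to one as soon as $m-D_0\ge C\sqrt{m\log m}$ and $m\to\infty$.

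\smallskip\noindent\textbf{Remark 2:} Let $f$ be a norm with Euclidean Lipschitz constant $\operatorname{Lip}f$, and let $m<n$. Every $z\in\cN_\eta$ has $2\ip z\xt\ge f^\circ(z)\ge|z|f(\xt)/\operatorname{Lip}f$. The Gaussian Poincar\'e inequality gives $E|h-\Pi_\eta h|\ge\sqrt{n-m-1}$. So for all $\eta\le1$,
\[
\gamma_\eta\ge\frac12\sqrt{\frac{n-m-1}m}\ \frac{f(\xt)}{|\xt|\operatorname{Lip}f}.
\]
The condition on $\gamma_\eta$ thus holds for every norm if $m\le(1-c)n$ and $f(\xt)\ge c|\xt|\operatorname{Lip}f$.

\subsection{Range of the possible exponents}\label{sec:univ}

We know that $\delta\ge\sqrt\eps$. This is the true order when $B'(0)=E\tr(J-J^2)\ge cm$, that is, when the cone is curved in many directions. For polyhedral cones $B'(0)=0$. We now show that even then $B'(x)$ must grow almost like $\sqrt x$. The argument applies to any closed convex cone, with absolute constants.

For $0<q<1$ let $\sigma=\sqrt{1-q^2}$, write $E'$ for expectation over $h'$, and define
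\[
J_q=E'J(h_q),\qquad (T_q)_{ijk}=E'[J_{ij}(h_q)h'_k].
\]
Gaussian integration by parts shows that $T_q$ is $\sigma q^{-3}$ times the third derivative in $h$ of $E'|\Pi h_q|^2/2$. So $T_q$ is symmetric in all three indices. For a second pair $(q',\sigma')$, the Hermite expansion gives
\begin{equation}\label{herm}
E\tr(J_q-J_q^2)=D-\Gamma'(q^2)=B'(\sigma^2),\qquad E\ip{T_q}{T_{q'}}=\sigma\sigma'\,\Gamma''(qq').
\end{equation}
Let $Y=T_{q'}$, and let $Y_k$ be the matrix $(Y_{ijk})_{ij}$. Bessel's inequality in the variable $h'$ and $J^2\preceq J$ give $\sum_kY_k^2\preceq J_{q'}-J_{q'}^2$. With $|Y|$ the Frobenius norm, we therefore have
\begin{equation}\label{bessel}
\sum_kY_k^2\preceq I,\qquad E|Y|^2\le B'(1).
\end{equation}

Fix $h$ and use an orthonormal eigenbasis of $J_q$, with eigenvalues $\lambda_i$. Let $S=\{i:\lambda_i\le1/2\}$. Of any three indices, two lie both in $S$ or both in $S^c$. Put $n_k=1$ on $S$ and $n_k=3$ on $S^c$. By the symmetry of the two tensors,
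\begin{equation}\label{split}
\ip{T_q}Y=\sum_{i,j\in S}\sum_kn_k(T_q)_{ijk}Y_{ijk}+\sum_{i,j\in S^c}\sum_k(4-n_k)(T_q)_{ijk}Y_{ijk}.
\end{equation}
The first sum is $E'\tr(J(h_q)_{SS}X)$, where $X=\sum_kn_kh'_k(Y_k)_{SS}$. The noncommutative Khintchine inequality \cite{Buch} states that a Gaussian series of symmetric matrices satisfies $E'\tr X^{2l}\le(2l-1)!!\,\tr[(E'X^2)^l]$ for integers $l\ge1$. By (\ref{bessel}), this is at most $(18l)^l|Y|^2$.

Let $M=7\sqrt l$. We have $X\preceq MI+M^{1-2l}X^{2l}$ and $0\preceq J(h_q)_{SS}\preceq I$. So the first sum in (\ref{split}) is at most
\[
M\Big(\sum_{i\in S}\lambda_i+2^{-l}|Y|^2\Big).
\]
Since also $(T_q)_{ijk}=-E'[(I-J(h_q))_{ij}h'_k]$, the second sum obeys the same bound with $\sum_{i\in S^c}(1-\lambda_i)$. Now use $\min\{\lambda,1-\lambda\}\le2\lambda(1-\lambda)$, average over $h$, and apply (\ref{herm}) and (\ref{bessel}):
\[
\sigma\sigma'\,\Gamma''(qq')\le2M\big(B'(\sigma^2)+2^{-l}B'(1)\big).
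\]
Divide by $\sigma'$ and integrate over $q'\in(0,1)$. We have $\int_0^1dq'/\sigma'=\pi/2$ and
\[
\int_0^1\Gamma''(qq')\,dq'=\frac{\Gamma'(q)-\Gamma'(0)}q\ge\Gamma'(q^2)-\Gamma'(0)=B'(1)-B'(\sigma^2).
\]
Hence $\sigma(B'(1)-B'(\sigma^2))\le\pi M(B'(\sigma^2)+2^{-l}B'(1))$. Choose $l\asymp\log(2/\sigma)$ so that $\pi M2^{-l}\le\sigma/2$. Then $B'(\sigma^2)\ge c\sigma B'(1)/\sqrt{\log(2/\sigma)}$. By convexity $B'(1)\ge B(1)$ and $B(x)\ge\frac x2B'(\frac x2)$, so
\begin{equation}\label{rigid}
B(x)\ge c\,|E\Pi h|^2\,\frac{x^{3/2}}{\sqrt{\log(2/x)}},\qquad 0<x\le1 .
\end{equation}

\begin{theorem}[Exponents for an arbitrary gauge]\label{thm:univ}
Under the hypotheses of Theorem \ref{thm:main}, with the same probability and with constants depending only on $\gamma$,
\[
c\,\eps_\eta^{-1/2}\le\frac{\sqrt m\,\cE(r)}r\le C\,\eps_\eta^{-2/3}\log^{1/6}\frac2{\eps_\eta}\le C\,\eps_0^{-2/3}\log^{1/6}\frac2{\eps_0}.
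\]
\end{theorem}
\begin{proof}
For $\cC_\eta$ we have $\delta^2\ge\eps$, $B(\delta^2)\le\eps m$ and $|E\Pi h|^2\ge\gamma^2m$. So (\ref{rigid}) gives $\delta^3\le C\gamma^{-2}\eps\sqrt{\log(2/\eps)}$. Insert the two bounds on $\delta$ in Theorem \ref{thm:main}, and use $\eps_\eta\ge\eps_0$.
\end{proof}

\section{SOCP's worst-case noise performance -- sparse and signed $x$}\label{sec:l1}

We now evaluate the law for the instances studied in \cite{StoDep}. Let $m/n\to\alpha<1$ and $k/n\to\beta\in(0,1)$, and let $\xt$ have $k$ nonzero entries of equal magnitude. Constants in this section depend only on $\beta$.

\subsection{Basic properties of the two programs}

By symmetry and scaling we may take $\xt\in\{0,1\}^n$. Put $\mathcal I=[-1,1]$ for the general program and $\mathcal I=(-\infty,1]$ for the signed one. In both cases $f^\circ(s)\le kt$ exactly when all entries of $s$ lie in $t\mathcal I$. Let $H$ be a standard normal variable. The phase transition \cite{Don,DT,Sto09}, called the fundamental characterization in \cite{StoDep}, is at
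\[
\alpha_w=\min_{t>0}d(t),\qquad d(t)=\beta(1+t^2)+(1-\beta)E\dist^2(H,t\mathcal I).
\]
The function $d$ is smooth, with $d''\ge2\beta$ and $d'(0^+)<0$. So it has a unique minimizer $t_*>0$. Every vector with entries in $t_*\mathcal I$ that equals $t_*$ on the support of $\xt$ lies in $\cN_0$. Hence $\limsup D_0/n\le\alpha_w$. For $\alpha>\alpha_w$, the probability in Theorem \ref{thm:main} therefore tends to one.

\subsection{Problem dependent properties of the two programs}

\step{1) A scalar model}

Let $X$ be Bernoulli with mean $\beta$ and independent of $H$. For $a,t>0$ let $Z$ be the point of $t\mathcal I$ nearest to $H+aX$, and let $W=H-Z$. On $\{X=1\}$ we have $Z=t-Y$, where $Y=(t-a-H)_+$, truncated at $2t$ for the general program. Direct expansion gives
\begin{equation}\label{scalar}
E[WZ]=-\tfrac t2d'(t)+\beta E[Y(2t-H-Y)],\qquad EW^2=d(t)+\beta E[Y(2H-2t+Y)].
\end{equation}
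Put $\tau=\Pr(H<t-a)$. As $a\to\infty$, uniformly for $t$ near $t_*$, Gaussian tail estimates give
\[
EY\asymp\tau/a,\qquad EY^2=O(\tau/a^2),\qquad E[HY]=-(1+o(1))\tau .
\]
The last term of $E[WZ]$ tends to zero together with its derivative in $t$. By the implicit function theorem, for $a\ge a_0(\beta)$ the equation $E[WZ]=0$ has a solution $t=t_*+O(\tau)$ that is continuous in $a$. Use this $t$, and define $\eta$ by $t=(1+\eta)(t-EY)$. Then $\eta\asymp\tau/a$ and $a\asymp\sqrt{\log(1/\eta)}$. By (\ref{scalar}),
\begin{equation}\label{gap}
\alpha_w-EW^2\asymp\tau\asymp\eta\sqrt{\log(1/\eta)} .
\end{equation}

\step{2) Identification of the projection}

Fix $a\ge a_0$. Apply the scalar maps to each pair $(h_i,\xt_i)$ to write $h=\tilde p+\tilde z$. By the law of large numbers, in probability,
\[
\ip{\tilde p}{\tilde z}=o(n),\qquad\ip{\tilde z}\xt=\frac{kt}{1+\eta}+o(n),\qquad
\|\tilde p+a\xt\|_1=\frac{\ip{\tilde z}{\tilde p+a\xt}}t=\frac{ak}{1+\eta}+o(n).
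\]
In the signed case $\tilde p+a\xt$ is nonnegative. Multiplying $\tilde p+a\xt$ by $1+o(1)$ and subtracting $a\xt$ produces a vector $p'\in\cC_\eta$. A convex combination of $\tilde z$ and $t\xt$, with weight $o(1)$ on the latter, produces $z'\in\cN_\eta$.

Let $p=\Pi_\eta(p'+z')$ and $z=p'+z'-p$. Then
\[
|p-p'|^2=\ip{p-p'}{z'-z}\le-\ip{p'}{z'}=o(n).
\]
Since $|h-p'-z'|=o(\sqrt n)$, it follows that $|\Pi_\eta h-\tilde p|^2/n\to0$ in probability. This ratio is at most a constant multiple of $|h|^2/n+a^2$, so it also converges in mean. Thus $D/n$, $\Gamma/n$ and $B/n$ converge to their scalar counterparts, and $\delta_\eta$ converges as well. In particular
\begin{equation}\label{limits}
\gamma_\eta\to\frac{t}{1+\eta}\sqrt{\frac\beta\alpha}\ge c,\qquad
\eps_\eta\to\eps:=1-\frac{EW^2}\alpha\asymp\alpha-\alpha_w+\eta\sqrt{\log(1/\eta)},
\end{equation}
where the last step uses (\ref{gap}).

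\step{3) The fixed point}

Let $b(x)=\lim B(x)/n$. The derivative of $W$ in $H$ is the indicator of $H+aX\notin t\mathcal I$. Its mean is $E[HW]=EW^2$, because $E[WZ]=0$. Let $H_q$ be standard normal with correlation $q=1-x$ with $H$. Differentiating the correlation function gives
\[
b'(x)=\Pr(H+aX\notin t\mathcal I,\ H_q+aX\in t\mathcal I)\asymp\sqrt x .
\]
For the upper estimate, each of the at most two endpoints separates $H$ from $H_q$ with probability $O(\sqrt x)$. For the lower estimate, use $X=0$ and the endpoint $t$, which is close to $t_*$. Hence $b(x)\asymp x^{3/2}$, and (\ref{defdelta}) gives
\begin{equation}\label{third}
\delta:=\lim\delta_\eta\asymp\eps^{1/3}.
\end{equation}

\begin{theorem}[General and signed $\ell_1$ programs]\label{thm:l1}
Consider either program. There are $\theta_0,c,C>0$, depending only on $\beta$, such that the following holds. Fix $\alpha_w<\alpha<1$ and $0<\theta\le\theta_0$, and let $r=\theta\sqrt m\,|\xt|$. Then, with probability tending to one,
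\[
c\le\frac{\cE(r)}{|\xt|}\bigg/\min\Big\{\frac\theta{(\alpha-\alpha_w)^{2/3}},\ \frac1{\sqrt{\log(1/\theta)}}\Big\}\le C .
\]
\end{theorem}
\begin{proof}
The ratio $\eta/\delta$ is continuous in $a$ and is at least $\eta(a_0)$ at $a_0$. By (\ref{limits}) and (\ref{third}) it is $O(\eta^{2/3})$, so it tends to zero as $a\to\infty$. For small $\theta$ we can therefore choose $a$ with $\theta\delta=\frac34c_1\eta$. Theorem \ref{thm:main} applies for large $n$ and gives
\[
\cE(r)/|\xt|\asymp\theta\eps^{-2/3}\asymp\eta/\eps .
\]
Let $\ell=\sqrt{\log(1/\eta)}$. By (\ref{limits}), this quantity is at most $C\theta(\alpha-\alpha_w)^{-2/3}$ and at most $C/\ell$. The first bound is of the right order if $\eta\ell\le\alpha-\alpha_w$, and the second is otherwise. Finally, $\eta\asymp\theta\eps^{1/3}$ and $c\eta\le\eps\le1$ give $c\theta^{3/2}\le\eta\le C\theta$. So $\ell\asymp\sqrt{\log(1/\theta)}$.
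\end{proof}

For small $\theta$ the noise is amplified by a factor of order $(\alpha-\alpha_w)^{-2/3}$. So the exponent in Theorem \ref{thm:univ} cannot be lowered. For stronger noise the magnitude of the entries takes over, and the relative error has order $1/\sqrt{\log(1/\theta)}$ however close $\alpha$ is to $\alpha_w$.

\section{Discussion}\label{sec:disc}

We determined the order of the SOCP error when the noise may depend on the measurement matrix. The location of the phase transition depends on the single number $\Gamma(1)$. Stability depends on how $\Gamma(q)$ approaches that number, because this fixes the size of the set of dual certificates. The resulting exponent always lies between $1/2$, its value for independent Gaussian noise, and $2/3$, its value for $\ell_1$.

The results have limits. Unlike the formulas of \cite{StoDep} for Gaussian noise, ours hold up to constant factors, and these depend on the angle parameter (\ref{gamma}). They are uniform over the noise but concern a fixed unknown vector. The radius in (\ref{socp}) equals the bound on the noise, and the matrix is Gaussian. We do not know whether the factor $\log^{1/6}$ in Theorem \ref{thm:univ} is needed for any norm. Removing the logarithm from (\ref{rigid}) would remove it.

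\end{document}
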